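\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=3.3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\alg}{\texttt{RI-DFF}}

\title{The Price of Parameter-Free Learning\\ with Discriminative Feature Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Discriminative Feature Feedback}, a teacher answers each wrong prediction with a feature that separates the current example from an example cited by the learner. \citet{Sabato23} proved that if the teacher follows a representation with $m$ components on all but an $\epsilon$ fraction of an i.i.d.\ stream, then $\tilde O(m^4/\alpha^3)$ examples suffice for a mistake rate of $\epsilon+\alpha$. That work also suggested that leaving the parameters unknown costs only logarithmic factors.

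We show that the cost is polynomial, and we find its exponent. The factor $m^4$ can be lowered to $m^2$ if either $m$ or $\alpha$ is known. For parameter-free algorithms it can be lowered to $m^3$, and no further. More generally, for $b\ge3$, a parameter-free sample complexity of $\tilde O(m^a/\alpha^b)$ is attainable if and only if $2/a+1/b\le1$. The lower bound rests on a three-label instance in which explanations are useless until $m^{2-o(1)}$ of them have been collected. Components that share a label are essential to this effect: under unique labels, we obtain $\tilde O(m^2/\alpha^3)$ with no knowledge of the parameters.
\end{abstract}

\section{Introduction}

A teacher who explains the learner's errors can make learning much easier than one who only provides labels. Discriminative Feature Feedback \citep{DDRS18} is a formal model of such a teacher. The learner supports each prediction by citing an earlier example. If the prediction is wrong, the teacher names a feature that tells the two examples apart. These features come from a hidden representation of the domain by $m$ components. In the robust version of the model \citep{DS20}, some examples are exceptions that do not follow the representation.

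The size $m$ is internal to the teacher, and it is not even unique. The same stream may be described by a small representation with many exceptions and by a large one with few. It is therefore desirable to have a \emph{parameter-free} algorithm, which runs on an unbounded stream and competes with all of these descriptions. In the adversarial setting, \citet{Sabato23} obtained such an algorithm by a doubling trick that loses only logarithmic factors. In the stochastic setting, the same work gave an algorithm whose mistake rate is within $\alpha$ of the exception rate after $\tilde O(m^4/\alpha^3)$ examples, and remarked that it can be made parameter-free in a similar way.

In this work, we determine how far the dependence on $m$ in this bound can be improved by a parameter-free algorithm. The results for bounds of the form $\tilde O(m^a/\alpha^3)$ are as follows.
\begin{center}
\begin{tabular}{lll}
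\toprule
Representation & Known to the learner & Sample complexity\\
\midrule
general & $m$ or $\alpha$ & $\tilde O(m^2/\alpha^3)$\\
general & nothing & $\tilde O(m^3/\alpha^3)$, and $a<3$ is impossible\\
unique labels & nothing & $\tilde O(m^2/\alpha^3)$\\
\bottomrule
\end{tabular}
\end{center}
Thus the bound of \citet{Sabato23} is indeed attainable without parameters, but no general method removes the parameters at a logarithmic cost. We also find the exact trade-off when the exponent of $1/\alpha$ is allowed to grow. No polynomial dependence on $1/\alpha$ recovers the factor $m^2$.

The obstacle is that some features can be obtained only through predictions that are likely to be wrong. A natural response is to explore a little, use the new features to predict better, and spend the savings on further exploration. We show that this works when each component has its own label. For the general model, we construct an instance in which there are no savings to spend. It has $\Theta(m^2)$ features that together reduce the error by a constant, while any $m^{1.99}$ of them reduce it by at most $m^{-100}$.

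\section{Related work}

\citet{DDRS18} introduced the protocol and proved a mistake bound of $O(m^2)$ without exceptions. \citet{DS20} proved a matching lower bound and gave the first robust algorithms. The closest work to ours is \citet{Sabato23}. Our algorithm borrows from it the collection of features by citing random examples, and the use of decision lists over these features. \citet{BLS26} and \citet{ILS26} study general teacher classes. The former use secret sharing to prove a lower bound for a specially designed class. Our instance also behaves like a secret-sharing scheme, but it lies within the original component model. We know of no earlier lower bound on the cost of unknown parameters in this protocol.

Polynomial costs of adaptation are known for bandit problems \citep{Lattimore15,Hadiji19,MZ21}. Like the stochastic instance of \citet{MZ21}, ours has one safe action and two costly informative ones. The adversary in Appendix~\ref{app:known} follows their idea of changing the stream once the learner has explored enough. Paying for exploration from an accumulated budget is the principle of conservative bandits \citep{WSLS16}. Bandit lower bounds do not transfer directly to our setting, since here every label is observed, and every received feature can be tested on all later examples for free.

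Hiding a function from all small sets of its inputs is the subject of bounded indistinguishability \citep{BIVW16}. The function that we hide is the parity of the highest occupied level, as in the ODD-MAX-BIT function of \citet{Beigel94}. In our case the observed bits are pairwise comparisons, and we prove the required property directly.

\section{Setting and Preliminaries}

We use the model of \citet{DS20} and \citet{Sabato23}. Let $\cX$ be a domain with a finite set of labels, and let $\Phi$ be a set of Boolean features on $\cX$ that is closed under negation. A \emph{representation} is a cover of $\cX$ by components, each with a label $\ell(G)$. For every two components with different labels, it specifies a feature $\phi(G,G')=\neg\phi(G',G)$ that is true on all of $G$ and false on all of $G'$. We write $G(x)$ for a fixed component containing $x$. The representation has \emph{unique labels} if no two components share a label.

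The learner starts with one labeled example $(x_0,y_0)$. Round $t$ proceeds as follows.
\begin{itemize}
\item The learner sees $x_t$, predicts a label $\hat y_t$, and cites an earlier example $\hat x_t$ that had this label.
\item If the prediction is wrong, the teacher returns the label $y_t$ and a feature.
\end{itemize}
In either case the learner knows $y_t$ after the round. It can evaluate a received feature on any example. Let $M_n$ be the number of mistakes in the first $n$ rounds.

An \emph{instance} consists of a teacher and a distribution from which the labeled examples are drawn i.i.d. It is \emph{consistent with $(m,\epsilon)$} if there is a representation with at most $m$ components, and a marking of each draw as \emph{valid} or as an \emph{exception}, with the following properties:
\begin{itemize}
\item The marked draws are i.i.d., and each is an exception with probability at most $\epsilon$.
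\item A valid example $x$ has the label $\ell(G(x))$.
\item If $x_t$ and $\hat x_t$ are both valid, the feature returned on a mistake is $\phi(G(x_t),G(\hat x_t))$.
\end{itemize}
As in \citet{DS20}, the feature is unconstrained when either example is an exception.

\begin{definition}
An algorithm is \emph{parameter-free} if its only input is a confidence level $\delta$. It has \emph{exponents $(a,b)$}, where $a,b>0$, if there is a constant $C$ such that the following holds for all $m,\epsilon$ and all $\alpha,\delta\in(0,1)$. On every instance consistent with $(m,\epsilon)$,
\[
\P[M_n\le(\epsilon+\alpha)n]\ge1-\delta\qquad\text{for every }\ n\ge C\,\frac{m^a}{\alpha^b}\log_2^C\frac{2m}{\alpha\delta}.
\]
\end{definition}

The bound of \citet{Sabato23} corresponds to the exponents $(4,3)$. Our main result is the following.

\begin{thm}\label{thm:main}
Let $b\ge2$. If a parameter-free algorithm, possibly randomized, has exponents $(a,b)$, then
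\[
\frac2a+\frac1b\le1 .
\]
This holds even with three labels. Conversely, if $b\ge3$ and this inequality holds, then some parameter-free algorithm has exponents $(a,b)$.
\end{thm}

The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. The notation $\tilde O(\cdot)$ hides polylogarithmic factors, including those in $1/\delta$.

\section{A lower bound for parameter-free algorithms}\label{sec:lower}

In this section, we show that the guarantees for two representations of the same instance can conflict. We take $\cX=\mathbb N$ with the labels $\{0,1,2\}$, and we let $\Phi$ contain all Boolean functions on $\cX$.

\begin{thm}\label{thm:conflict}
Fix $\epsilon\in(0,\frac12]$ and $\kappa\in(1,2)$. Let $m$ be sufficiently large, and let $m^2\le n\le m^{2\kappa}$. For every randomized algorithm, there is an instance that is consistent with both $(1,\epsilon)$ and $(m,0.9\epsilon)$, on which with probability at least $0.9$,
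\[
M_t>\epsilon t+m^\kappa\ \text{ for some }t\le n,\qquad\text{or}\qquad M_n>0.95\,\epsilon n .
\]
\end{thm}

In words, a learner that approaches the large representation must at some time be almost $m^2$ mistakes behind the small one. We first derive the lower bound of Theorem~\ref{thm:main} from this statement.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose that $2/a+1/b>1$, that is, $a(1-1/b)<2$. Choose $a'>\max(a,2)$ and $\kappa$ such that $a'(1-1/b)<\kappa<2$. Since $b\ge2$, we have $2<a'<2\kappa$. For a large $m$, set $n=\lceil m^{a'}\rceil$, $\epsilon=\frac12$ and $\delta=1/(4n)$, and take the instance of Theorem~\ref{thm:conflict}.

For $t\le m^\kappa$, the inequality $M_t\le\epsilon t+m^\kappa$ is trivial. For $m^\kappa<t\le n$, let $\alpha=m^\kappa/t$. Then $t\alpha^b\ge m^{\kappa b}n^{1-b}=m^{\Omega(1)}$, while $\log(2/(\alpha\delta))=O(\log m)$. Hence the guarantee for $(1,\epsilon)$ applies, and the inequality fails with probability at most $\delta$. Since $a'>a$, the guarantee for $(m,0.9\epsilon)$ applies at time $n$ with $\alpha=0.05\epsilon$. The event in Theorem~\ref{thm:conflict} therefore has probability at most $(n+1)\delta\le\frac12$, a contradiction.
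\end{proof}

\subsection{Hiding a label from small sets of features}

Fix an integer $d\ge1$. Let $H=4d$, $K=8d$ and $\Lambda=K^H$, and let $r\ge\Lambda$. Consider $2r$ \emph{vertices}, of which $r$ are \emph{rows} and $r$ are \emph{columns}. A \emph{configuration} $z$ gives each row an odd level and each column an even level. For a row $i$ and a column $j$, define
\[
\phi_{ij}(z):=\one[z(i)>z(j)].
\]
The vertices will serve as components, and a configuration will belong to the component of its highest vertex.

Draw a random configuration $z$ with independent levels as follows. A vertex gets each level $h\in[H]$ of its own parity with probability $3K^{H-h}/r$. With the remaining probability, a row gets level $-1$ and a column gets level $0$. Let $U(z)$ be the set of vertices with a positive level. Each vertex is in $U(z)$ with probability at most $\frac87\cdot 3K^{H-1}/r\le\Lambda/r$.

For $h\in[H-1]$, let $\pi_hz$ be obtained from $z$ by moving every vertex at level $h$ to level $h+2$. This preserves $U(z)$. It changes $\phi_{ij}$ only if $\{z(i),z(j)\}=\{h,h+1\}$. Denote the distribution of $z$ by $Q$ and that of $\pi_hz$ by $Q_h$, and set
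\[
\bar Q:=\frac1{H-2}\sum_{h=1}^{H-2}Q_h .
\]
Each level in $[H]$ is empty in $z$ with probability at most $e^{-3}$. Thus, with probability at least $1-e^{-3}$, the highest vertex is a column under $Q$ and a row under $Q_{H-1}$.

Let $E$ be a set of row--column pairs, regarded as a bipartite graph. The \emph{$E$-view} of $z$ consists of $U(z)$ and the values $(\phi_e(z))_{e\in E}$. A view is \emph{sparse} if the subgraph of $E$ induced by $U(z)$ has no matching of size $d$. We write $Q(\omega)$ for the probability of the view $\omega$, and similarly for the other distributions.

The next lemma is the core of the construction. If the view can tell $z$ from $\pi_{H-1}z$, then further down there are two consecutive levels whose order it cannot see. Reversing that order makes the same view much more likely.

\begin{lemma}\label{lem:hide}
Let $E$ be any set of pairs.
\begin{enumerate}
\item Under $Q$ and under each $Q_h$, the $E$-view is sparse with probability at least $1-(|E|\Lambda^2/r^2)^d$.
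\item Every sparse $E$-view $\omega$ satisfies $Q(\omega)\le Q_{H-1}(\omega)+\frac18\bar Q(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $|E|^d$ matchings of size $d$, and each lies in $U(z)$ with probability at most $(\Lambda/r)^{2d}$. This proves the first part.

For the second part, let $U$ be the vertex set specified by $\omega$. Let $W$ be the set of endpoints of a fixed maximal matching of $E$ inside $U$. Then $|W|\le2d-2$, and every edge of $E$ inside $U$ meets $W$. Define the following events:
\begin{itemize}
\item $F_{H-1}$: no vertex of $W$ has level $H-1$ or $H$.
\item $F_h$, for $h\in[H-2]$: no vertex of $W$ has level $h$ or $h+1$, and some vertex of $W$ has level $h+2$.
\end{itemize}
Suppose that $z\sim Q$ has the view $\omega$. We claim that one of these events holds. If $F_{H-1}$ fails, list the distinct levels of $W$ in increasing order, preceded by $0$. This list rises from $0$ to at least $4d-1$ in at most $2d-2$ steps, so some step has size at least $3$. If this step ends at $h+2$, then $F_h$ holds.

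If $z$ has the view $\omega$ and $F_h$ holds, then no edge of $E$ joins level $h$ to level $h+1$. Hence $\pi_hz$ also has the view $\omega$. In particular, $F_{H-1}$ contributes at most $Q_{H-1}(\omega)$ to $Q(\omega)$. For $h\le H-2$, the contribution of $F_h$ is at most
\[
\sum_{v\in W}\P[\pi_hz\text{ has the view }\omega,\text{ and }z(v)=h+2].
\]
The levels are independent, and level $h$ is $K^2$ times as likely as level $h+2$. Therefore, given $\pi_hz$, the probability that $z(v)=h+2$ is either $0$ or $1/(K^2+1)$. The sum is thus at most $2dK^{-2}Q_h(\omega)=Q_h(\omega)/(32d)$. The claim follows by summing over $h$, since $(H-2)/(32d)\le\frac18$.
\end{proof}

\subsection{An instance with two representations}

We now fix the parameters for Theorem~\ref{thm:conflict}. Choose $\kappa'\in(\kappa,2)$ and an integer $d>4/(2-\kappa')$, so that $d$ and $\Lambda$ do not depend on $m$. Let
\[
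r=\lfloor(m-1)/2\rfloor,\qquad q=\lceil m^{\kappa'}\rceil,\qquad\eta=\epsilon-1/n .
\]
Note that $\sqrt n\le m^\kappa=o(q)$ and $q=o(n)$.

A \emph{record} is a label together with either a configuration or the symbol ``blank''. The view of a blank record is ``blank''. Let $\mu$ be the following mixture over records.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Weight & $\eta/2$ & $\eta/2$ & $2\eta/3$ & $\eta/6$ & $1-11\eta/6$\\
Label & $1$ & $2$ & $0$ & $0$ & $0$\\
Configuration & $Q_{H-1}$ & $Q$ & $Q_{H-1}$ & $\bar Q$ & blank\\
\bottomrule
\end{tabular}
\end{center}
The non-blank records with label $0$ weigh less than those with labels $1$ and $2$ together. Nevertheless, they outweigh each of these labels on every sparse view.

\begin{lemma}\label{lem:margin}
For every $E$, every blank or sparse $E$-view $\omega$ of positive probability, and every $y\in\{1,2\}$, we have $\mu(0\mid\omega)-\mu(y\mid\omega)\ge\frac1{10}$.
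\end{lemma}

\begin{proof}
The blank case is immediate. For a sparse view, Lemma~\ref{lem:hide} gives
\[
\mu(0,\omega)=\tfrac{2\eta}3\big(Q_{H-1}(\omega)+\tfrac14\bar Q(\omega)\big)\ge\tfrac{2\eta}3\max\{Q_{H-1}(\omega),Q(\omega)\}\ge\tfrac43\mu(y,\omega).
\]
Hence $\mu(0\mid\omega)\ge\frac25$, and the difference is at least a quarter of $\mu(0\mid\omega)$.
\end{proof}

We generate the instance at random. Give each point of $[N]$ an independent record drawn from $\mu$, and let all other points be blank. Call this assignment the \emph{table}. Examples are uniform on $[N]$, and are labeled according to their records. The table is \emph{accurate} if the empirical distribution of its $N$ records is within total variation distance $n^{-2}$ of $\mu$. Since $\mu$ has finite support, we can take $N$ so large that the table is accurate with probability at least $0.99$, and $x_0,\ldots,x_n$ are distinct with probability at least $0.99$.

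\paragraph{The large representation.} There is a component $A_i$ with label $1$ for each row, a component $B_j$ with label $2$ for each column, and one component with label $0$ that contains the blank points. A non-blank point belongs to the component of its highest vertex, with ties broken by index. Regard $\phi_{ij}$ as a feature of points, which is false on the blank ones. It is true on $A_i$ and false on $B_j$, so we may set $\phi(A_i,B_j)=\phi_{ij}$. The blank component is separated from the others by its indicator.

A point is an exception if its label differs from that of its component. The teacher returns the prescribed feature when both examples are valid, and the indicator of $\{x_t\}$ otherwise. In all cases, the returned feature is true on $x_t$ and false on $\hat x_t$. Under $\mu$, the exceptions have probability at most $(\frac56+e^{-3})\eta<0.89\epsilon$. Hence, for large $m$, an accurate table gives an instance that is consistent with $(m,0.9\epsilon)$.

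\paragraph{The small representation.} Take a single component with label $0$, and mark every point with a nonzero label as an exception. On any mistake, one of $x_t,\hat x_t$ is an exception, so the features are unconstrained. For an accurate table, the exception rate is at most $\eta+n^{-2}\le\epsilon$. The same instance is thus also consistent with $(1,\epsilon)$.

\subsection{Bounding the mistakes of an arbitrary algorithm}\label{sec:arbitrary}

Fix an algorithm. Probabilities in this subsection include the draw of the table. Let $E_t$ be the set of pairs $e$ such that $\phi_e$ or its negation was returned before round $t$. Such a feature is returned only if the cited example has label $1$ or $2$. Thus, every pair in $E_t$ costs one nonzero prediction. Let $\tau$ be the round of the $q$-th nonzero prediction, with $\tau=\infty$ if there is none. Then $|E_t|<q$ for $t\le\tau$.

Let $\cF_t$ be generated by the random bits of the algorithm, the points $x_0,\ldots,x_t$, the full records of $x_0,\ldots,x_{t-1}$, the set $E_t$, and the $E_t$-views of all points. This determines the full truth table of every feature received so far, and it determines $\hat y_t$. Call round $t$ \emph{typical} if $x_t$ has not appeared before and its $E_t$-view is blank or sparse. This event is also determined by $\cF_t$. Define
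\[
D_t:=\one[\hat y_t\ne y_t]-\one[y_t\ne0],
\]
and note that $D_t=0$ whenever $\hat y_t=0$.

\begin{lemma}\label{lem:cost}
In a typical round with $\hat y_t\ne0$, we have $\E[D_t\mid\cF_t]\ge\frac1{10}$.
\end{lemma}

\begin{proof}
Fix the random bits, the points $x_0,\ldots,x_t$, and the records of all points other than $x_t$. Replacing the record of $x_t$ by another record with the same $E_t$-view changes none of the first $t-1$ rounds, and none of the information in $\cF_t$. The records are independent. Hence, given $\cF_t$, the record of $x_t$ is distributed as $\mu$ conditioned on its view $\omega$. The conditional expectation equals $\mu(0\mid\omega)-\mu(\hat y_t\mid\omega)$, and Lemma~\ref{lem:margin} applies.
\end{proof}

\begin{lemma}\label{lem:event}
For large $m$, there is an event $\cE$ of probability at least $0.95$ on which the table is accurate and
\[
M_\tau\ge\epsilon\tau+q/20-6\sqrt n\quad\text{if }\tau\le n,\qquad\quad M_n\ge\epsilon n-q-6\sqrt n\quad\text{if }\tau>n .
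\]
\end{lemma}

\begin{proof}
With probability at least $0.98$, the table is accurate and the examples are distinct. Given distinct examples, their records are i.i.d.\ draws from $\mu$. Let $k_t$ count the nonzero labels in rounds $1,\ldots,t$. By Kolmogorov's inequality, except with probability $0.01$, for all $t\le n$,
\[
k_t\ge\eta t-5\sqrt n\ge\epsilon t-6\sqrt n .
\]

Next, condition on an accurate table and on the first $t-1$ rounds, where $t\le\min(\tau,n)$. Then $E_t$ is fixed and $x_t$ is uniform. By Lemma~\ref{lem:hide}, the view of $x_t$ is neither blank nor sparse with probability at most $(q\Lambda^2/r^2)^d+n^{-2}$. This is $o(1/n)$, since $d(2-\kappa')>4$ and $n\le m^4$. Thus, outside a further event of probability $o(1)$, all rounds up to $\min(\tau,n)$ are typical.

Finally, consider the first $q$ typical rounds with a nonzero prediction. By Lemma~\ref{lem:cost} and Azuma's inequality, the probability that there are $q$ such rounds and that their values of $D_t$ sum to less than $q/20$ is $e^{-\Omega(q)}$.

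Let $\cE$ be the event that none of these failures occurs. We have $M_t=k_t+\sum_{s\le t}D_s$. On $\cE$, if $\tau\le n$ then the sum is at least $q/20$ at $t=\tau$. If $\tau>n$, then it is at least $-q$ at $t=n$.
\end{proof}

By averaging, there is an accurate table given which $\cE$ has probability at least $0.95$. For large $m$, we have $q/20-6\sqrt n>m^\kappa$ and $q+6\sqrt n<0.05\,\epsilon n$. This completes the proof of Theorem~\ref{thm:conflict}.

\section{Upper bounds --- paying for exploration with past gains}\label{sec:upper}

In this section, we obtain all the upper bounds listed in the introduction from one algorithm. Like the stochastic algorithm of \citet{Sabato23}, it is not computationally efficient.

\subsection{The algorithm}

The algorithm, \alg\ (Reinvesting DFF), is listed in Alg.~\ref{alg:ri}. It maintains a predictor $h$ and a \emph{credit} $g$, which is a lower confidence bound on the latest reduction in the error $\err(h):=\P[h(X)\ne Y]$. It explores at a base rate $\rho$ plus the credit. The predictor outputs only labels that have already been observed, so there is always an example to cite.

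Exploration takes place in blocks. A \emph{block of length $l$} starts with one example, its \emph{leader}, which is predicted by $h$. In the next $l$ rounds, the algorithm predicts the label of the leader and cites the leader.

For $s,w\in[T]$, a \emph{patch of order $(s,w)$} is a predictor $h'$ given by a list of $s$ rules. Each rule has a conjunction of at most $w$ features and a label. The features are those received in the latest Explore step, or their negations, and the label is that of a leader from this step. The patch follows the first satisfied rule, and follows $h$ if there is none. Let $Z:=\one[h(X)\ne Y]-\one[h'(X)\ne Y]$, so that $\E Z=\err(h)-\err(h')$. Given the values $Z_1,\ldots,Z_T$ on a fresh sample, define
\[
\score(h',\lambda):=\frac1T\sum_{i=1}^T(Z_i-\lambda Z_i^2)-\frac{swL}{\lambda T}.
\]

\begin{algorithm}[ht]
\caption{\alg}\label{alg:ri}
\begin{algorithmic}[1]
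\Statex \textbf{Input:} confidence $\delta$; a schedule of base rates $\rho(T)\in(0,1]$.
\State $h\gets$ the constant predictor $y_0$; \ $g\gets0$.
\For{epochs $j=1,2,\ldots$}
\State $T\gets2^j$; \ $L\gets8\ln(2T/\delta)$.
\For{$2j$ phases}
\State \textbf{Earn:} predict with $h$ for $T$ rounds.
\State $\sigma\gets\min\{1,\rho(T)+g\}$.
\State \textbf{Explore:} for each $l\in\{1,2,4,\ldots,T/2\}$, run $\lfloor\sigma T/(2jl)\rfloor$ blocks of length $l$.
\State \textbf{Test:} predict with $h$ for $T$ rounds, and use them as the fresh sample.
\State Maximize $\score(h',\lambda)$ over all patches $h'$ and all $\lambda\in\{\frac12,\frac14,\ldots,\frac1T\}$.
\State If the maximum is positive, set $h\gets h'$ and $g\gets\score(h',\lambda)$. Otherwise, $g\gets0$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Suppose that the instance is consistent with $(m,\epsilon)$. With probability at least $1-\delta$, for all $n$, the value of $M_n-\epsilon n$ for \alg\ is at most:
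\begin{enumerate}
\item[(a)] $\tilde O\big(n^{1-1/b}+m\,n^{1/2+1/(2b)}\big)$, if $\rho(T)=T^{-1/b}$ with $b\ge2$;
\item[(b)] $\tilde O\big((mn)^{2/3}\big)$, if $\rho(T)=\min\{1,(m^2/T)^{1/3}\}$;
\item[(c)] $\alpha n/2+\tilde O\big(m\sqrt{n/\alpha}\big)$, if $\rho(T)=\alpha/2$;
\item[(d)] $\tilde O\big((mn)^{2/3}\big)$, if $\rho(T)=T^{-1/3}$ and the representation has unique labels.
\end{enumerate}
\end{thm}

The schedule in part (a) does not depend on the instance or on $\alpha$, so the algorithm is parameter-free. Its sample complexity is
\[
\tilde O\big(\alpha^{-b}+(m/\alpha)^{2b/(b-1)}\big).
\]
For $b\ge3$ we have $2b/(b-1)\le b$, which gives the upper bound in Theorem~\ref{thm:main}. Each of parts (b)--(d) gives a sample complexity of $\tilde O(m^2/\alpha^3)$. Note that part (d) and part (a) with $b=3$ concern the same algorithm.

\subsection{Bounding the mistakes of \alg}

An Explore step takes at most $\sigma T\le T$ rounds, so there are at most $((2T+1)^wT)^s\le(3T^2)^{sw}$ patches of order $(s,w)$. We will also use the inequality $j\le L$. First, we show that the scores are reliable.

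\begin{lemma}\label{lem:score}
Condition on everything that precedes a Test step.
\begin{enumerate}
\item With probability at least $1-12jT^2e^{-L}$, all $h'$ and $\lambda$ satisfy $\score(h',\lambda)\le\E Z$.
\item For fixed $h'$ and $\lambda$, with probability at least $1-e^{-L}$,
\[
\score(h',\lambda)\ge\E Z-4\lambda\,\E Z^2-\frac{2swL}{\lambda T}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V=Z-\lambda Z^2$. Since $e^{x-x^2}\le1+x$ for $x\ge-\frac12$, we have $\E e^{\lambda V}\le e^{\lambda\E Z}$. By Markov's inequality, a given score exceeds $\E Z$ with probability at most $e^{-swL}$. The first part follows from
\[
j\sum_{s,w\ge1}(3T^2e^{-L})^{sw}\le12jT^2e^{-L}.
\]
For the second part, $|V|\le\frac32|Z|$ and $e^x\le1+x+x^2$ for $x\le1$. Hence $\E e^{-\lambda V}\le\exp(-\lambda\E V+\frac94\lambda^2\E Z^2)$. By Markov's inequality, except with probability $e^{-L}$, the sample mean of $V$ is at least $\E Z-\frac{13}4\lambda\E Z^2-L/(\lambda T)$.
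\end{proof}

The events that we exclude in one phase, here and below, have total probability at most $15jT^2e^{-L}$. The sum over all phases is less than $\delta/2$, and we assume that none of them occurs.

Call $\Delta:=\err(h)-\epsilon$ the \emph{excess} of $h$. It may be negative. By the first part of Lemma~\ref{lem:score}, each phase reduces the excess by at least the new credit. In particular, the excess never increases. The next lemma shows that the additional exploration is covered by the Earn step that precedes it.

\begin{lemma}\label{lem:account}
Let $\beta$ be a nonnegative function with $\beta(1)=1$. Suppose that the predictor used in the last phase of each epoch has excess at most $\beta(T)$. Then, outside an event of probability $\delta/2$, for all $n$,
\[
M_n-\epsilon n\le\sum_{j\ge1:\,2^j\le2n}4j\,2^j\beta(2^{j-1})+\sum\rho(T)T+O\Big(\sqrt{n\log(2n/\delta)}\Big),
\]
where the second sum is over the phases whose Earn step is complete by round $n$.
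\end{lemma}

\begin{proof}
Consider a phase with excess $\Delta$ and credit $g$. The sum $\Delta+g$ is at most the excess in the preceding phase, so $\Delta\le\Delta+g\le\beta(T/2)$. These two inequalities also hold in the very first phase, where $g=0$.

Charge each round its conditional probability of a mistake, minus $\epsilon$. The charge is $\Delta$ in the Earn and Test steps, and at most $1$ in the Explore step. A prefix of the phase that ends within the Earn step is charged at most $T\beta(T/2)$. A longer prefix is charged at most
\[
\Delta T+(\rho(T)+g)T+T\beta(T/2)\le2T\beta(T/2)+\rho(T)T .
\]
Every epoch that has started by round $n$ has $T\le2n$, and it has $2j$ phases. Summing the charges gives the first two terms. The last term follows from Azuma's inequality and a union bound over $n$.
\end{proof}

It remains to bound $\beta$. Let $P[G]$ be the probability that a draw is valid and has $G(X)=G$, so that $\sum_GP[G]\ge1-\epsilon$. Given a threshold $p$, call $G$ \emph{heavy} if $P[G]\ge p$. For a heavy $G$, let $R_G$ be the conjunction of $\phi(G,G')$ over all heavy $G'$ with a different label. We identify $R_G$ with the set of examples that satisfy it, and we use it as a rule with the label $\ell(G)$. It contains $G$, and it is disjoint from $R_{G'}$ for every heavy $G'$ with a different label.

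\begin{lemma}\label{lem:general}
After the first phase of an epoch, the excess is at most $12mL/\sqrt{\rho(T)T}$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(T)$. We may assume that the bound is less than $1$. Then $m\le T$, and the number $u$ of blocks of length $1$ is at least $\rho T/(4L)$. Set $p=\sqrt{L/u}\le2L/\sqrt{\rho T}$. If no component is heavy, then $\Delta\le1-\epsilon\le mp$ and we are done.

For heavy $G$ and $G'$, a block of length $1$ consists of a valid leader from $G$ and a valid example from $G'$ with probability at least $p^2$. If their labels differ, this block reveals $\phi(G',G)$. Thus, except with probability $m^2e^{-L}$, all the rules $R_G$ and their labels are available.

The patch that lists these rules, with $s\le m$ and $w=m$, is correct on all valid examples from heavy components. Hence $\E Z\ge\Delta-mp$. Take a dyadic $\lambda\in[m\sqrt{L/T},2m\sqrt{L/T})$, which lies in $[1/T,\frac12]$. By Lemma~\ref{lem:score}, the new credit is at least $\Delta-mp-10m\sqrt{L/T}$. The new excess is therefore at most $mp+10m\sqrt{L/T}\le12mL/\sqrt{\rho T}$.
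\end{proof}

Parts (a)--(c) of Theorem~\ref{thm:upper} follow by applying Lemma~\ref{lem:account} with $\beta(T)=\min\{1,12mL/\sqrt{\rho(T)T}\}$. In part (b), this is $\tilde O((m^2/T)^{1/3})$. In part (c), the second sum is at most $\alpha n/2$, because each of its terms corresponds to $T$ completed rounds.

\subsection{An improved bound for unique labels}

We now prove part (d), which is where the credit is needed. With unique labels, all the sets $R_G$ are disjoint. Their contributions to the error therefore add up, and learning a few random rules yields a proportional share of the total gain. We show that this share suffices to double the exploration rate.

Let $\rho=T^{-1/3}$, and for $T\ge2$ let $\beta(T):=64L^2(m^2/T)^{1/3}$.

\begin{lemma}\label{lem:double}
Suppose that the labels are unique. If a phase starts with excess $\Delta>\beta(T)$, then its new credit is at least $\min\{\Delta/4,2\sigma\}$.
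\end{lemma}

\begin{proof}
We have $1\ge\Delta^2\ge\Delta^3>2^{18}L^6m^2/T$, and in particular $m\le T$. Set $p=\Delta/(8m)$, and take a dyadic $\lambda\in(\Delta/64,\Delta/32]$, which lies in $[1/T,\frac12]$. Define the \emph{value} of a heavy component by
\[
v_G:=P[G]-\P[X\in R_G,\ h(X)=Y]-4\lambda\,\P[X\in R_G]-\frac{2mL}{\lambda T}.
\]
Since the sets $R_G$ are disjoint,
\begin{equation}\label{eq:total}
\sum_{G\text{ heavy}}v_G\ge\Big(1-\epsilon-\frac\Delta8\Big)-(1-\epsilon-\Delta)-\frac\Delta8-\frac{128m^2L}{\Delta T}\ge\frac\Delta2 .
\end{equation}
Consider a patch that lists some of these rules, with $w=m$. Its $Z$ vanishes outside the listed sets, and it is correct on a mass of at least $P[G]$ inside each listed $R_G$. By Lemma~\ref{lem:score}, if the patch is fixed before the Test step, its score is at least the sum of the listed values. It thus suffices to show that rules with a large total value become available.

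Let $l$ be the power of two in $[L/p,2L/p)$. Then $\sigma T/(2jl)\ge\sigma T\Delta/(32mL^2)$. Since $\sigma\ge T^{-1/3}$ and $\Delta>\beta(T)$, we also have $\sigma T\Delta^2/(64mL^2)\ge32L$. Hence $\sigma T/(2jl)\ge1$, so $l\le T/2$, and the number $u$ of blocks of length $l$ satisfies
\begin{equation}\label{eq:blocks}
u\ge\frac{\sigma T\Delta}{64mL^2},\qquad u\Delta\ge32L .
\end{equation}
Except with probability $um\,e^{-pl}\le T^2e^{-L}$, each of these $u$ leaders is followed within its block by a valid example from every heavy component. Then $R_G$ is available for every heavy $G$ that supplies a valid leader.

Let $V_i$ be the sum of the positive values $v_G$ over the heavy components that supply a valid leader in the first $i$ of these blocks. Define
\[
W_i:=\begin{cases}
1&\text{if }V_{i-1}\ge\Delta/4,\\
v_G/P[G]&\text{if }V_{i-1}<\Delta/4\text{ and leader $i$ adds $G$ to the sum},\\
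0&\text{otherwise.}
\end{cases}
\]
Then $W_i\in[0,1]$, and by (\ref{eq:total}) its conditional expectation given the past is at least $\Delta/4$. Using $e^{-x}\le1-(1-e^{-1})x$ on $[0,1]$, we get
\[
\P\Big[\sum_{i\le u}W_i\le\frac{u\Delta}8\Big]\le\exp\Big(\frac{u\Delta}8-(1-e^{-1})\frac{u\Delta}4\Big)\le e^{-u\Delta/32}\le e^{-L}.
\]
Outside this event, either $V_u\ge\Delta/4$, or, by (\ref{eq:blocks}),
\[
V_u\ge p\sum_{i\le u}W_i\ge\frac{u\Delta^2}{64m}\ge\frac{\sigma T\Delta^3}{2^{12}m^2L^2}\ge2\sigma .
\]
The patch that lists the rules counted in $V_u$ has the required score.
\end{proof}

Fix an epoch, and let $\Delta_k$ and $g_k$ be the excess and the credit at the start of its $k$-th phase. Assume for contradiction that $\Delta_{2j}>\beta(T)$. Since $\Delta_k$ is nonincreasing, Lemma~\ref{lem:double} applies in every phase, and gives $g_{k+1}\ge\min\{\Delta_k/4,\,2\rho+2g_k\}$. By induction,
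\[
g_{k+1}\ge\min\{\Delta_k/4,\,2^k\rho\}.
\]
For $k\ge j$ we have $2^k\rho\ge1$, so $\Delta_{k+1}\le\frac34\Delta_k$. Therefore $\Delta_{2j}\le(\frac34)^j\le T^{-1/3}<\beta(T)$, a contradiction. Lemma~\ref{lem:account} now gives part (d), which completes the proof of Theorem~\ref{thm:upper}.

\section{Conclusions}

We showed that converging to the exception rate without knowing the parameters has a polynomial price, and that this price comes from components that share a label. At the rate $1/\alpha^3$, the optimal parameter-free exponent of $m$ is $3$, while $2$ is attainable with a known $m$, a known $\alpha$, or unique labels.

Two questions remain open. First, Theorem~\ref{thm:main} characterizes bounds of the form $m^a/\alpha^b$, and it does not determine the best sample complexity at each individual pair $(m,\alpha)$. Second, its proof uses a guarantee at all times, which follows from the logarithmic dependence on $1/\delta$. Appendix~\ref{app:known} extends the theorem to a known stream length and a constant confidence when the content of the exceptions is adversarial. We do not know whether this extension holds for fully i.i.d.\ streams.

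\begin{thebibliography}{99}\small

\bibitem[Bar Oz et~al.(2026)]{BLS26}
O.~Bar Oz, T.~Lechner, and S.~Sabato. Discriminative feature feedback with general teacher classes. In \emph{ALT}, PMLR 313, 2026.

\bibitem[Beigel(1994)]{Beigel94}
R.~Beigel. Perceptrons, PP, and the polynomial hierarchy. \emph{Computational Complexity}, 4:339--349, 1994.

\bibitem[Bogdanov et~al.(2016)]{BIVW16}
A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO}, 2016.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Dasgupta et~al.(2018)]{DDRS18}
S.~Dasgupta, A.~Dey, N.~Roberts, and S.~Sabato. Learning from discriminative feature feedback. In \emph{NeurIPS}, 2018.

\bibitem[Dasgupta and Sabato(2020)]{DS20}
S.~Dasgupta and S.~Sabato. Robust learning from discriminative feature feedback. In \emph{AISTATS}, 2020.

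\bibitem[Hadiji(2019)]{Hadiji19}
H.~Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. In \emph{NeurIPS}, 2019.

\bibitem[Iverson et~al.(2026)]{ILS26}
V.~Iverson, T.~Lechner, and S.~Sabato. On the importance of randomization in discriminative feature feedback. In \emph{COLT}, PMLR 336, 2026.

\bibitem[Lattimore(2015)]{Lattimore15}
T.~Lattimore. The Pareto regret frontier for bandits. In \emph{NIPS}, 2015.

\bibitem[Marinov and Zimmert(2021)]{MZ21}
T.~V. Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. In \emph{NeurIPS}, 2021.

\bibitem[Sabato(2023)]{Sabato23}
S.~Sabato. Improved robust algorithms for learning with discriminative feature feedback. In \emph{AISTATS}, PMLR 206, 2023. arXiv:2209.03753.

\bibitem[Wu et~al.(2016)]{WSLS16}
Y.~Wu, R.~Shariff, T.~Lattimore, and C.~Szepesv\'ari. Conservative bandits. In \emph{ICML}, 2016.

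\end{thebibliography}

\appendix
\section{A known stream length}\label{app:known}

\citet{Sabato23} notes that the stochastic setting can also allow \emph{adversarial exceptions}. We formalize this as follows. Each round is an exception with a fixed probability of at most $\epsilon$, independently of the past, and valid examples are drawn i.i.d. In an exception round, an adversary who has seen the past chooses the example and its label before the prediction is made. In this model, knowing the stream length does not change the attainable exponents.

\begin{thm}
With adversarial exceptions, Theorem~\ref{thm:main} holds for algorithms that also receive $n$. The lower bound holds even if the guarantee is required only at time $n$ and only for $\delta=\frac14$. If $m$ is given as well, the exponents $(2,3)$ are attainable.
\end{thm}

\begin{proof}
For the lower bound, suppose that $2/a+1/b>1$. Choose $\kappa$, $n$ and $\epsilon$ as in the proof of Theorem~\ref{thm:main}, and consider the event $\cE$ of Lemma~\ref{lem:event}. If $\P[\cE,\ \tau>n]\ge0.475$, then for some accurate table, $M_n>0.95\,\epsilon n$ with probability at least $0.475$. This contradicts the guarantee for $(m,0.9\epsilon)$.

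Otherwise, there is an accurate table given which $\P[\cE,\ \tau\le n]\ge0.475$. Let $\hat\eta\in[\epsilon-2/n,\epsilon]$ be its fraction of nonzero labels. We define an adversary for the small representation. Up to round $\tau$, it generates the exceptions as in the i.i.d.\ instance. After round $\tau$, each exception is a uniform point of $[N]$ among those with label $0$, presented with a uniform label from $\{1,2\}$.

After round $\tau$, the label is independent of the example and of the past. Since $\hat\eta\le\frac12$, every prediction is then wrong with conditional probability at least $\hat\eta$. By Lemma~\ref{lem:event} and Azuma's inequality, with probability at least $0.47$,
\[
M_n\ge\epsilon n+q/20-O(\sqrt n)>\epsilon n+m^\kappa .
\]
This contradicts the guarantee for $(1,\epsilon)$ with $\alpha=m^\kappa/n$.

For the upper bounds, we may assume that $m\le n$. Fix $\rho\in(0,1]$, and start with $\lceil\rho n\rceil$ blocks of length $1$. For $w\in[n]$, let $\cH_w$ be the class of decision lists with at most $w$ rules and the default label $y_0$. Each rule uses the label of a leader and at most $w$ received features or their negations, so $\ln|\cH_w|=O(w^2\log(2n))$. The argument of Lemma~\ref{lem:general} for the availability of the rules involves only valid examples. It shows that with probability at least $1-\delta/2$, some list in $\cH_m$ errs in each later round with conditional probability at most $\epsilon+\tilde O(m/\sqrt{\rho n})$.

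For any $n$ rounds of losses in $[0,1]$, exponential weighting of $J$ experts has a cumulative weighted loss within $\sqrt{(n/2)\ln J}$ of that of the best expert \citep[Theorem~2.2]{CBL06}. All labels are observed, so we can run it on each $\cH_w$, and again over these $n$ runs. Predict with a list sampled from the resulting mixture. By Azuma's inequality, with probability at least $1-\delta$,
\[
M_n\le\epsilon n+\tilde O\big(\rho n+m\sqrt{n/\rho}\big).
\]
The choices $\rho=n^{-1/b}$ and $\rho=\min\{1,(m^2/n)^{1/3}\}$, together with $M_n\le n$, give the bounds in parts (a) and (b) of Theorem~\ref{thm:upper}, respectively.
\end{proof}

\end{document}
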